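# Asymptotic Regularity of Ishikawa Iterative Methods with Inner Parameters Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to one the inner parameters $\alpha_k$ of the Ishikawa method may be when the outer parameters stay in a compact subinterval of $(0,1)$. The method is asymptotically regular for all nonexpansive self-mappings of bounded convex sets in all normed spaces if and only if $\sum_{n\le k\le\rho n}(1-\alpha_k)\to\infty$ for every $\rho>1$. The same criterion holds for the steepest-descent Ishikawa method with steps $t_k=O(1/(k\log k))$. For the Ishikawa method in Hilbert spaces, or with compact mappings, the exact condition is the weaker one $\sum(1-\alpha_k)=\infty$. The rates also depend on the space. If $1-\alpha_k=k^{-\theta}/2$ with $0<\theta<1$, the worst residual in normed spaces has exact order $n^{-(1-\theta)/2}$. In Hilbert spaces it is $O(n^{-1/2})$, provided the outer parameters are at least $2/3$.

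2020 *Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 60G50.

*Keywords.* Nonexpansive mapping; Ishikawa method; steepest-descent method; asymptotic regularity.

## 1. Introduction and preliminaries

Throughout, $E$ is a real normed space, $I$ is its identity mapping, and $T$ is a nonexpansive self-mapping of a convex set $Q\subset E$. For an iterative sequence $\{x^k\}$ we put $r_k=\|x^k-Tx^k\|$, and we call the sequence *asymptotically regular* if $r_k\to0$.

Two classical ways to approximate a fixed point of $T$ are the Krasnosel'skii–Mann method [11], [13],
$$x^{k+1}=(1-\beta_k)x^k+\beta_kTx^k,\tag{1}$$
and the Ishikawa method [9],
$$x^{k+1}=U_kx^k:=(1-\beta_k)x^k+\beta_kTy^k,\qquad y^k=(1-\alpha_k)x^k+\alpha_kTx^k,\tag{2}$$
with outer parameters $\beta_k\in[0,1]$ and inner parameters $\alpha_k\in[0,1]$. To solve variational inequalities over $\mathrm{Fix}(T)$, Buong, Anh and Binh [5] introduced the steepest-descent Ishikawa method
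$$x^{k+1}=(I-t_kF)U_kx^k.\tag{3}$$
They proved its strong convergence, for suitable strongly accretive $F$ and in a class of spaces containing the uniformly smooth ones, under the conditions

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$;

(β) $\beta_k\in[a,b]\subset(0,1)$;

(α) $\alpha_k\le\bar a<1$ and $\alpha_k\to0$.

The main step of their proof is asymptotic regularity. It uses (β) and (α), but no geometric property of the norm.

For method (1), asymptotic regularity does not depend on the geometry. Ishikawa [10] proved it for bounded sequences in any normed space when $\sup\beta_k<1$ and $\sum\beta_k=\infty$. Extending work of Baillon and Bruck [1], Cominetti, Soto and Vaisman [6] obtained
$$r_n\le\operatorname{diam}Q\,\Big(\pi\sum_{k<n}\beta_k(1-\beta_k)\Big)^{-1/2},\tag{4}$$
and Bravo and Cominetti [3] showed that the constant is sharp. If all $\beta_k<1$, divergence of the series in (4) is already necessary on the real line.

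Method (2) was studied in uniformly convex spaces by Tan and Xu [16] and by Takahashi and Kim [15], and quantitatively by Leuştean [12]. In arbitrary normed spaces, Deng [7] assumed $\sum\alpha_k<\infty$. Bravo, Cominetti and Pavez-Signé [4, Corollary 4.4] obtained a residual bound when $\alpha_k\to0$ and $\sum\alpha_k\beta_k<\infty$. Under (β), all these results require $\limsup\alpha_k<1$. Some restriction is needed, since for $\alpha_k\equiv1$ method (2) is method (1) for $T^2$, which does not distinguish fixed points from points of period two.

In this paper, we ask for the weakest condition that can replace (α), and whether it depends on the space. We use the conditions

(t′) $t_k\in[0,1]$ and $\sup_k t_k\,k\log k<\infty$;

(α\*) $\displaystyle\lim_{n\to\infty}\sum_{n\le k\le\rho n}(1-\alpha_k)=\infty$ for every $\rho>1$.

Condition (t′) allows $t_k\equiv0$, which is method (2), and also some steps satisfying (t). Under (β), we prove the following.

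- If (t′) holds, then (α\*) is necessary and sufficient for asymptotic regularity of (3) in all normed spaces (Theorem 2.3).
- For method (2) with nondecreasing $\alpha_k$, the worst residual has order $\min\{1,(n(1-\alpha_n))^{-1/2}\}$, provided $1-\alpha_n$ and $1-\alpha_{2n}$ are comparable (Theorem 2.4).
- For method (2) in Hilbert spaces, or with compact mappings, the exact condition is $\sum(1-\alpha_k)=\infty$ (Theorems 2.5 and 2.6).

For example, $\alpha_k=1-1/k$ works in every Hilbert space and for every compact mapping, but fails in $\ell_\infty$.

Our upper bounds adapt the coupling argument of [6]. Our lower bound follows the idea of [3] and [2] of building extremal mappings on a cube from distance functions. The paper [2] expresses the tight bounds for general Mann iterations through nested transport problems. We do not solve these problems, but estimate the residual directly. The new feature is a parity obstruction: when $\alpha_k$ is near one, the random walk governing the residual makes mostly even steps and jumps over the origin.

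Our standing assumption in normed spaces is

(A) $Q$ is convex with diameter $\kappa<\infty$, $T:Q\to Q$ is nonexpansive, $(I-F)(Q)\subset Q$, $x^1\in Q$ and $t_k\in[0,1]$.

This covers a nonexpansive $T$ on $E$ with a fixed point $p$, when $I-F$ is a contraction with constant $\tau$, as it is in [5]. One takes for $Q$ the ball with centre $p$ and radius $\max\{\|x^1-p\|,\|Fp\|/(1-\tau)\}$.

Put
$$\varepsilon_k=1-\alpha_k,\quad\lambda_k=\beta_k\varepsilon_k,\quad q_k=\lambda_k(1-\lambda_k),\quad v_k=q_k+4\alpha_k\beta_k(1-\beta_k).$$
For an interval $J$ of integers, write $q(J)=\sum_{k\in J}q_k$ and $v(J)=\sum_{k\in J}v_k$. Since $q_k\ge\varepsilon_k\beta_k(1-\beta_k)$, we have
$$v_k\ge\beta_k(1-\beta_k),\qquad \varepsilon_kv_k\le4q_k.\tag{5}$$
Under (β), we set $c_0=a(1-b)$. Then $v_k\ge c_0$ and $c_0\varepsilon_k\le q_k\le\varepsilon_k$.

Let $\xi_k,\xi_k'$, $k\ge1$, be independent random variables taking the values $0,1,2$ with probabilities $1-\beta_k$, $\lambda_k$, $\alpha_k\beta_k$. Then $\operatorname{Var}\xi_k=v_k\le1$, and $\xi_k-\xi_k'$ is odd with probability $2q_k$. Put $S_J=\sum_{k\in J}(\xi_k-\xi_k')$. We need four lemmas.

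**Lemma 1.1.** ([14]) *Let $Q$ be a closed convex subset of a Hilbert space and let $\mathrm{Fix}(T)\ne\emptyset$. If $x^k\in Q$, $r_k\to0$ and $\|x^k-p\|$ converges for each $p\in\mathrm{Fix}(T)$, then $\{x^k\}$ converges weakly to a fixed point.*

**Lemma 1.2.** *Let $v=v(J)>0$.*

*(i) $\mathbb P(S_J=0)\le v^{-1/2}$ and $\max_l\mathbb P\big(\sum_{k\in J}\xi_k=l\big)\le(2/v)^{1/2}$.*

*(ii) If $q(J)\ge1$, then $\mathbb P(S_J=1)=\mathbb P(S_J=-1)\ge\frac1{12}v^{-1/2}$.*

*Proof.* The characteristic function of $S_J$ is $\phi=\prod_{k\in J}\phi_k$, where
$$\phi_k(\theta)=|\mathbb Ee^{i\theta\xi_k}|^2=1-2q_k(1-\cos\theta)-(v_k-q_k)\sin^2\theta .$$
Thus $1-v_k\theta^2\le\phi_k(\theta)\le1-v_k\sin^2\theta$. Part (i) follows by Fourier inversion, because $\frac1{2\pi}\int_{-\pi}^\pi e^{-v\sin^2\theta}d\theta\le v^{-1/2}$.

For $0\le\theta\le\pi/2$ we have $0\le\phi_k(\pi-\theta)=\phi_k(\theta)-4q_k\cos\theta\le\phi_k(\theta)e^{-4q_k\cos\theta}$. If $q(J)\ge1$, this gives
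$$\mathbb P(S_J=1)=\frac1\pi\int_0^{\pi/2}\cos\theta\,[\phi(\theta)-\phi(\pi-\theta)]\,d\theta\ge\frac1\pi\int_0^{\pi/2}\cos\theta\,(1-e^{-4\cos\theta})\phi(\theta)\,d\theta .$$
Here $v\ge1$, and on $[0,1/(2\sqrt v)]$ the last integrand is at least $\frac78\cdot\frac9{10}\cdot\frac34$. This proves (ii). □

For $m<n$ and $d\in\{1,2\}$, consider the walk $D_i=d+S_{[n-i,n)}$, $0\le i\le N:=n-m$. Let $\pi_d$ be the probability that it never vanishes.

**Lemma 1.3.** *Let $V=v([m,n))>0$.*

*(i) Suppose that $L\ge1$ and that $q(J)\ge1$ for every interval $J\subset[m,n)$ with $v(J)\ge L$. Then $\pi_1\le430\sqrt{L/V}$.*

*(ii) For arbitrary parameters, $\pi_2\le5V^{-1/2}+2q([m,n))$.*

*Proof.* Put $V_i=v([n-i,n))$, so that $D_i$ and $D_i^2-2V_i$ are martingales. Let $\tau$ be a stopping time and $X_i=D_{i\wedge\tau}$. We first show that
$$\mathbb E|X_N|\le A\quad\Longrightarrow\quad\mathbb P(\tau>N)\le\tfrac52AV^{-1/2}.\tag{6}$$
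As $A\ge d\ge1$, we may assume $V>1$. Let $\sigma$ be the first $i$ with $|X_i|\ge\sqrt V$. Then $\mathbb E|X_{\sigma\wedge N}|\le A$, so $\mathbb P(\sigma\le N)\le AV^{-1/2}$. Also $|X_{\sigma\wedge N}|\le3\sqrt V$, whence
$$2V\,\mathbb P(\tau>N,\ \sigma>N)\le\mathbb EX_{\sigma\wedge N}^2\le3A\sqrt V.$$
These two estimates give (6).

For (ii), stop the walk when it vanishes or makes an odd step. Then $X_i\ge0$, so $\mathbb E|X_N|=2$. An odd step occurs with probability at most $2q([m,n))$, and (6) gives the claim.

For (i), let $\tau$ be the first zero of $D$. The conditional drift of $|X_i|$ is zero unless $|X_i|=1$. We cover the visits to $\pm1$ by *rounds*. A round starts at a time $s<N$ with $|X_s|=1$. It ends at the first $s'$ with $V_{s'}-V_s\ge3L$, or at $s'=N$ if there is no such time. The first round starts at $0$, and each later one starts as early as possible. Since $V_{s'}-V_s\le4L$, the conditional expected increase of $|X|$ in a round is at most $\sqrt{8L}$.

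Condition on the past at the start of a round with $V_{s'}-V_s\ge3L$, and put
$$Y=\sum_{s<i\le s'}(V_i-V_{i-1})\mathbf 1_{\{D_i=0\}}.$$
The indices with $V_i-V_s\ge L$ have total weight at least $2L$. Hence Lemma 1.2(ii) gives $\mathbb EY\ge\sqrt L/12$. Given that the first zero in the round occurs at a specified time, Lemma 1.2(i) bounds the expectation of $Y$ by
$$1+\int_0^{4L}x^{-1/2}dx\le5\sqrt L.$$
So the walk vanishes during the round with probability at least $1/60$.

It follows that the expected number of rounds is at most $60$. Thus $\mathbb E|X_N|\le1+60\sqrt{8L}\le171\sqrt L$, and (6) proves (i). □

**Lemma 1.4.** *Under* (A), *method (2) satisfies $\|x^n-T^dx^n\|\le\kappa\pi_d$ for $m<n$ and $d=1,2$.*

*Proof.* Regard the expressions
$$T^2x^n,\ Tx^n,\ x^n,\ Ty^{n-1},\ y^{n-1},\ Tx^{n-1},\ x^{n-1},\ \dots,\ x^m$$
as distinct nodes, listed from highest to lowest. We define random downward paths. From a *$T$-node* $Tz$, a path goes to $z$. The nodes $x^{k+1}$ and $y^k$, $m\le k<n$, are *chance nodes*:

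- from $x^{k+1}$, a path goes to $Ty^k$ with probability $\beta_k$, and otherwise to $x^k$;
- from $y^k$, it goes to $Tx^k$ with probability $\alpha_k$, and otherwise to $x^k$.

A path visits every $x^k$, and the number of $T$-nodes it crosses between $x^{k+1}$ and $x^k$ has the law of $\xi_k$.

Let two tokens follow independent paths from $T^dx^n$ and $x^n$, with respective counts $\xi_k$ and $\xi_k'$. If at least one token is on a chance node, advance the highest such token. If both are on $T$-nodes, advance both. Stop when they occupy the same node or when neither rule applies.

By convexity of the norm and nonexpansiveness, the distance between the points represented by the tokens is a submartingale. Hence $\|x^n-T^dx^n\|$ is at most $\kappa$ times the probability that the tokens never meet.

Suppose that $D_{n-k}=0$. Then the two paths contain equally many $T$-nodes above $x^k$. At every moment, the tokens have also crossed equally many $T$-nodes. So when one token first reaches $x^k$, the other has only chance nodes left above $x^k$, and the rules advance it until they meet. □

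Section 2 contains the theorems and their proofs. Section 3 compares them on explicit parameter sequences.

## 2. Main results

We begin with an upper bound that needs none of the conditions (t), (β), (α).

**Theorem 2.1.** *Assume* (A), *and let $m,n,L$ be as in Lemma 1.3(i). Then method (3) satisfies*
$$r_n\le\kappa\Big(430\sqrt{\frac{L}{v([m,n))}}+2\sum_{k=m}^{n-1}t_k\Big).\tag{7}$$
*In particular, if $\alpha_k\le\bar a<1$ for $k<n$, then method (2) satisfies*
$$r_n\le860\,\kappa\Big((1-\bar a)\sum_{k<n}\beta_k(1-\beta_k)\Big)^{-1/2}.\tag{8}$$

*Proof.* Put $\tilde x^m=x^m$ and $\tilde x^{k+1}=U_k\tilde x^k$. Each $U_k$ is nonexpansive and $\|Fx\|\le\kappa$ on $Q$. Therefore $\|x^n-\tilde x^n\|\le\kappa\sum_{k=m}^{n-1}t_k$. Applying Lemmas 1.4 and 1.3(i) to $\tilde x^n$ gives (7). For (8), use (5) and take $m=1$, $L=4/(1-\bar a)$. □

Next, we construct a single mapping that gives all our lower bounds in normed spaces. Write $\omega_n=\sum_{n/4\le k<n}t_k$.

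**Theorem 2.2.** *Assume* (β) *and* (t′). *There are a nonexpansive mapping $T$ on $\ell_\infty$ and constants $c_1,c_2>0$ with the following properties. The cube $[0,1]^{\mathbb N}$ is invariant under $T$ and contains a fixed point. The sequence (3) with $F=I$ and $x^1=0$ satisfies $r_n\ge c_1n^{-1/2}$ and*
$$r_n\ge c_1\sqrt{\frac Mn}-c_2\big(n^{-1/2}+\omega_n\big)-2\sum_{k=n-M}^{n-1}\varepsilon_kr_k\tag{9}$$
*for all large $n$ and all integers $1\le M\le n/4$. The constants depend only on $a$, $b$ and the supremum in* (t′).

*Proof.* The letters $c,C$ denote positive constants with this dependence.

*Step 1. The mapping.* Give $E_n=\mathbb R^{2n}\times\mathbb R^n$ the maximum norm, write its points as $x=(\zeta,w)$, and let $Q_n=[0,1]^{3n}$. Put $R\zeta=(1,\zeta_1,\dots,\zeta_{2n-1})$. For $z^1,\dots,z^n\in Q_n$, the mapping
$$T_nx=\big(R\zeta,\ (\|x-z^i\|)_{i=1}^n\big)$$
is nonexpansive and maps $Q_n$ into itself.

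Run (3) for $T_n$, with $F=I$ and $x^1=0$. The first $n$ iterates lie in $Q_n$ and depend continuously on $(z^1,\dots,z^n)$. By Brouwer's theorem, we can choose these points so that $z^i=x^i$ for all $i\le n$. Then
$$w_i(T_nx)=\|x-x^i\|,\qquad 1\le i\le n.\tag{10}$$
Again by Brouwer's theorem, $T_n$ has a fixed point in $Q_n$.

Identify $\ell_\infty$ with the $\ell_\infty$-sum of the $E_n$, and let $T$ act as $T_n$ on the $n$th block. The method acts blockwise, and $r_k$ dominates the residual in each block. From now on $n$ is large, and $x^k=(\zeta^k,w^k)$ and $y^k$ denote the $n$th blocks.

*Step 2. The shift coordinates.* Put $Z_1=0$. Let $Z_{k+1}=0$ with probability $t_k$ (a *reset*), and $Z_{k+1}=Z_k+\xi_k$ otherwise. The resets are independent of one another and of the $\xi_k$. Since $R$ is affine, induction gives $\zeta_l^k=\mathbb P(Z_k\ge l)$. For $i,j\le n$ we have $Z_i,Z_j<2n$, so
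$$\|\zeta^j-\zeta^i\|=\sup_{l\in\mathbb Z}|\mathbb P(Z_j\ge l)-\mathbb P(Z_i\ge l)|,\qquad\|R\zeta^i-\zeta^i\|=\max_l\mathbb P(Z_i=l).$$

Let $n/2\le i\le n$. Outside an event of probability at most $\omega_n$, we have $Z_i=Z_{\lceil n/4\rceil}+\sum_{n/4\le k<i}\xi_k$. By Lemma 1.2(i),
$$\|R\zeta^i-\zeta^i\|\le Cn^{-1/2}+\omega_n.\tag{11}$$

By (t′), the sums $\sum_{\sqrt n\le k<n}t_k$ are bounded and their terms are at most $1/2$. So with probability at least $c$ there is no reset in $[\sqrt n,n)$. On this event,
$$Z_i=Z_{\lceil\sqrt n\rceil}+\sum_{\sqrt n\le k<i}\xi_k.$$
The first term lies in $[0,2\sqrt n]$, and the second has variance at most $n$. By Chebyshev's inequality, $Z_i$ lies in a fixed interval of length $6\sqrt n$ with probability at least $c$. Hence, for each integer $1\le g\le\sqrt n$, there is an integer $l$ with
$$\mathbb P(l-g\le Z_i<l)\ge cg/\sqrt n.\tag{12}$$
Taking $i=n$ and $g=1$ proves $r_n\ge c/\sqrt n$.

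Now let $i<j\le n$ and $\Sigma=\sum_{k=i}^{j-1}\xi_k$. Since $\Sigma\le2(j-i)$ and $\mathbb E\Sigma\ge a(j-i)$, we have $\mathbb P(\Sigma\ge a(j-i)/2)\ge a/4$. Unless a reset occurs in $[i,j)$, we have $Z_j=Z_i+\Sigma$. Thus
$$\mathbb P(Z_j\ge l)-\mathbb P(Z_i\ge l)\ge\mathbb P(l-g\le Z_i<l)\,\mathbb P(\Sigma\ge g)-\omega_n.$$
Take $g=\lfloor\min\{a(j-i)/2,\sqrt n\}\rfloor$ and use (12). We obtain, for all $i,j\in[n/2,n]$,
$$\|\zeta^j-\zeta^i\|\ge c\,\frac{\min\{|j-i|,\sqrt n\}}{\sqrt n}-Cn^{-1/2}-\omega_n.\tag{13}$$
If $g=0$, this inequality is trivial.

*Step 3. The distance coordinates.* Put $\Phi(j,i)=w_i(x^j)\in[0,1]$. By (10), $w_j(T_nx^j)=0$. Hence $\Phi(j,j)\le r_j$ and $w_j(y^j)=\varepsilon_j\Phi(j,j)$. Also by (10),
$$\Phi(j+1,i)=(1-t_j)\big[(1-\beta_j)\Phi(j,i)+\beta_j\|y^j-x^i\|\big].$$
We estimate the last norm in two ways. Using the coordinate $w_j$, we get
$$\Phi(j+1,i)\ge(1-\beta_j)\Phi(j,i)+\beta_j\Phi(i,j)-\varepsilon_jr_j-t_j.\tag{14}$$
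Using the shift coordinates, (11) and (13), we get
$$\Phi(j,i)\ge c\,\frac{\min\{|j-i|,\sqrt n\}}{\sqrt n}-C\big(n^{-1/2}+\omega_n\big),\qquad i,j\in[3n/4,n].\tag{15}$$

To iterate (14), place two tokens at level $n$ and call one of them active. At each step, the active token moves from its level $j+1$ to $j$ and tosses an independent coin with success probability $\beta_j$. After a success, the other token becomes active. Stop when either token reaches $m=n-M$.

Let $(j^*,i^*)$ be the final levels of the active and the passive token. Each token passes each level at most once. Therefore (14) gives
$$r_n\ge\Phi(n,n)\ge\mathbb E\,\Phi(j^*,i^*)-2\sum_{k=m}^{n-1}(\varepsilon_kr_k+t_k).\tag{16}$$

Toss all coins in advance, and let $G,G'$ be the total numbers of successes of the two tokens in $[m,n)$. At the stopping time, the numbers of successes already used differ by at most one. One token has no unused coins, and the other has $|j^*-i^*|$. Consequently,
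$$|j^*-i^*|\ge|G-G'|-1.$$

The variable $G-G'$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance $W$ lies in $[2c_0M,M/2]$. If $W\ge1$, its fourth moment is at most $3W^2+W\le4W^2$. The Paley–Zygmund inequality then gives $\mathbb P(|G-G'|\ge\sqrt W/2)\ge1/8$. Together with (15) and (16), this proves (9). If $W<1$, then $M\le C$, and (9) is trivial for large $c_2$. □

We can now give the exact replacement for (α).

**Theorem 2.3.** *Assume* (β) *and* (t′). *The following are equivalent.*

*(i) Condition* (α\*) *holds.*

*(ii) Every sequence (3) with data satisfying* (A), *in any normed space, is asymptotically regular.*

*(iii) For every nonexpansive $T$ on $\ell_\infty$ with a fixed point, the sequence (3) with $F=I$ and $x^1=0$ is asymptotically regular.*

*Proof.* (i)⇒(ii). Fix $\delta\in(0,1/2)$, and take $m=\lceil(1-\delta)n\rceil$ and $L=\delta^2n$. An interval $J\subset[m,n)$ with $v(J)\ge L$ has at least $\delta^2n$ elements. For large $n$, it therefore contains all integers in $[j,(1+\delta^2/2)j]$, where $j=\min J\ge n/2$. By (α\*) and $q_k\ge c_0\varepsilon_k$, all these intervals satisfy $q(J)\ge1$ when $n$ is large.

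Moreover, $v([m,n))\ge c_0(\delta n-1)$ and $\sum_{k=m}^{n-1}t_k\le C\delta$, with $C$ independent of $\delta$. Hence (7) gives
$$\limsup_{n\to\infty}r_n\le\kappa\big(430\sqrt{\delta/c_0}+2C\delta\big).$$
Let $\delta\to0$.

(ii)⇒(iii). Restrict $T$ to the invariant ball described after (A).

(iii)⇒(i). Suppose that (α\*) fails. Then there are $\rho\in(1,2]$, $K<\infty$ and infinitely many $j$ with $\sum_{j\le k\le\rho j}\varepsilon_k\le K$. Fix an integer $\ell\ge4$ and put $M=\lfloor(\rho-1)j/\ell\rfloor$. On one of the intervals $[j+(i-1)M,\,j+iM)$, $1\le i\le\ell$, the sum of the $\varepsilon_k$ is at most $K/\ell$.

Write this interval as $[n-M,n)$, so that $j\le n\le2j$ and $M\le n/4$. For the mapping of Theorem 2.2 we have $r_k\le1$, and (t′) gives $\omega_n\to0$. By (9),
$$\limsup_{n\to\infty}r_n\ge c_1\sqrt{\frac{\rho-1}{2\ell}}-\frac{2K}\ell .$$
The right side is positive for large $\ell$. □

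**Theorem 2.4.** *Assume* (β), *and let $\{\alpha_k\}\subset[0,1)$ be nondecreasing. There are $c,C>0$, depending only on $a$ and $b$, such that method (2) satisfies*
$$r_n\le\frac{C\kappa}{\sqrt{n(1-\alpha_n)}},\qquad n\ge2,$$
*under* (A). *For the mapping and starting point of Theorem 2.2, with $t_k\equiv0$, it satisfies*
$$r_n\ge c\min\Big\{1,\frac1{\sqrt{n(1-\alpha_{\lceil n/2\rceil})}}\Big\}\qquad\text{for all large }n.$$

*Proof.* The upper bound is (8) with $\bar a=\alpha_n$.

For the lower bound, put $\varepsilon=\varepsilon_{\lceil n/2\rceil}$. The upper bound gives $\varepsilon_kr_k\le C'\sqrt{\varepsilon/n}$ for $3n/4\le k<n$. Thus (9) yields
$$r_n\ge\sqrt{M/n}\,\big(c_1-2C'\sqrt{M\varepsilon}\big)-c_2n^{-1/2},$$
and this is also true for $M=0$. Take $\gamma=(c_1/4C')^2$ and $M=\lfloor\min\{\gamma/\varepsilon,n/4\}\rfloor$. Then $r_n\ge\frac12c_1\sqrt{M/n}-c_2n^{-1/2}$. Combining this with $r_n\ge c_1n^{-1/2}$ gives $r_n\ge c\sqrt{(M+1)/n}$, which implies the claim. □

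In Hilbert spaces, both the condition and the rate are different.

**Theorem 2.5.** *Assume* (β). *Let $Q$ be a closed convex subset of a Hilbert space, let $p\in\mathrm{Fix}(T)$, and let $\{x^k\}$ be generated by (2).*

*(i) If $\sum(1-\alpha_k)=\infty$, then $r_k\to0$ and $\{x^k\}$ converges weakly to a fixed point. If the series converges, both conclusions fail for some $T$ and $x^1$ on $\mathbb R$.*

*(ii) If $\beta_k(1+\alpha_k)\ge1$ for all $k$, then $\{r_k\}$ is nonincreasing. If also $\{\alpha_k\}$ is nondecreasing, then*
$$r_n^2\le\|x^1-p\|^2\Big(4e^{-a(1-\alpha_n)\lfloor n/2\rfloor}+\frac2{c_0n}\Big).$$

*Proof.* Put $u^k=x^k-Tx^k$, $d^k=Ty^k-x^k$ and $s_k=\|d^k\|$, so that $x^{k+1}=x^k+\beta_kd^k$. Comparing $Ty^k$ with $Tx^k$, and with $Tx^l$, gives
$$\|u^k+d^k\|\le\alpha_kr_k,\qquad\|u^l+d^k-h\|\le\|\alpha_ku^k+h\|,\quad\text{where }h=x^l-x^k.\tag{17}$$
In particular, $\varepsilon_kr_k\le s_k\le(1+\alpha_k)r_k$ and $g_k:=-2\langle u^k,d^k\rangle\ge0$. Expanding the squared norms of the two convex combinations in (2), we obtain
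$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\beta_k\alpha_k\varepsilon_kr_k^2-\beta_k(1-\beta_k)s_k^2.$$
Hence $\sum s_k^2\le\|x^1-p\|^2/c_0$. Since $\varepsilon_kr_k^2\le\alpha_k\varepsilon_kr_k^2+s_k^2$, we also have $\sum\varepsilon_kr_k^2<\infty$.

(i) We show that $\{r_k\}$ converges. Fix an integer $L\ge1/a$ and put $\sigma_k=s_k+\dots+s_{k+L-1}$, so that $\sum\sigma_k^2<\infty$. For $i,j\in[k,k+L]$ we have $\|u^i-u^j\|\le2\sigma_k$.

Take $l=k+L$ in (17). Then $h=\sum_{j=k}^{l-1}\beta_jd^j$ and
$$r_l^2\le r_k^2-2\langle u^l,d^k\rangle+2\langle u^l+\alpha_ku^k,h\rangle+\|h\|^2.$$
In each inner product with $d^j$, replace $u^l$ or $u^k$ by $u^j$. This gives
$$r_{k+L}^2\le r_k^2+g_k-a\sum_{j=k}^{k+L-1}g_j+13\sigma_k^2.$$
Put $\Gamma_k=r_k^2+\dots+r_{k+L-1}^2$ and sum over $n\le k<N$. Each $g_j$ with $n+L-1\le j<N$ occurs $L$ times in the negative term, and $aL\ge1$. Therefore
$$\Gamma_N\le\Gamma_n+\sum_{j=n}^{n+L-2}g_j+13\sum_{k\ge n}\sigma_k^2 .$$
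Both sums tend to zero as $n\to\infty$, because $g_j\le2r_js_j\to0$. Thus $\{\Gamma_k\}$ converges. Since $r_{k+1}-r_k\to0$, so does $\{r_k\}$. If $\sum\varepsilon_k=\infty$, the limit of $r_k$ must be zero, and Lemma 1.1 applies.

For the converse, let $Tx=-\max\{-1,\min\{1,x\}\}$ on $\mathbb R$. On $[-1,1]$ we have $U_kx=(1-2\lambda_k)x$, and $(1-2\lambda_k)^2=1-4q_k$. If $\sum q_k<\infty$, choose $k_0$ with $\sum_{k\ge k_0}4q_k<1$. As $T$ is bounded and $\beta_k<1$, every $U_k$ maps $\mathbb R$ onto itself. So some $x^1$ gives $x^{k_0}=1$. For $k\ge k_0$, the numbers $r_k=2|x^k|$ then stay away from zero.

(ii) Take $l=k+1$ in (17), and use $\langle u^{k+1}-u^k,d^k\rangle\ge0$, which holds because $I-T$ is monotone. With $\mu_k=\beta_k(1+\alpha_k)-1\ge0$, we get
$$r_{k+1}^2\le\alpha_k^2r_k^2+2\mu_k\langle u^k,d^k\rangle+(2\beta_k-1)s_k^2.$$
The first inequality in (17) says that $2\langle u^k,d^k\rangle\le-(1-\alpha_k^2)r_k^2-s_k^2$. Substituting,
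$$r_{k+1}^2\le r_k^2-\lambda_k\big[(1+\alpha_k)^2r_k^2-s_k^2\big].$$
The bracket is nonnegative, so $\{r_k\}$ is nonincreasing.

If $\{\alpha_k\}$ is nondecreasing, then $\lambda_k\ge\nu:=a\varepsilon_n$ for $k\le n$, and hence $r_{k+1}^2\le(1-\nu)r_k^2+\nu s_k^2$. Thus
$$r_n^2\le r_k^2\le(1-\nu)^{k-1}r_1^2+\sum_{j<k}\nu(1-\nu)^{k-1-j}s_j^2,\qquad k\le n.$$
Average over $n/2<k\le n$, and use $r_1\le2\|x^1-p\|$ and the bound on $\sum s_j^2$. □

Finally, we extend the convergence theorem of [10] for compact mappings to method (2). Condition (β) is not needed here.

**Theorem 2.6.** *Let $Q$ be a closed convex subset of a Banach space, let $T(Q)$ be relatively compact, and let $\alpha_k,\beta_k\in[0,1]$. If*
$$\sum_k\beta_k(1-\alpha_k)\big(1-\beta_k(1-\alpha_k)\big)=\infty,\tag{18}$$
*then the sequence (2) converges strongly to a fixed point of $T$. If all $\beta_k<1$, condition (18) is also necessary for this conclusion to hold for all such $T$ and all starting points.*

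*Proof.* Condition (18) says that $\sum q_k=\infty$. Its necessity was shown by the example in the proof of Theorem 2.5(i), which used only $\beta_k<1$.

For sufficiency, replace $Q$ by the closed convex hull of $T(Q)\cup\{x^1\}$, which is compact. We claim that $\liminf\|x^n-T^2x^n\|=0$.

Suppose first that, for some $L\ge1$, every interval with $v(J)\ge L$ has $q(J)\ge1$. Since $\sum v_k\ge\sum q_k=\infty$, estimate (7) gives $r_n\to0$, and the claim follows.

Otherwise, for every integer $\ell\ge1$ there is an interval with $v(J)\ge\ell(\ell+1)$ and $q(J)<1$. It contains $\ell$ disjoint intervals with $v\ge\ell$. One of these, say $[m,n)$, has $q\le1/\ell$. Then $n>\ell$, and Lemmas 1.4 and 1.3(ii) give
$$\|x^n-T^2x^n\|\le\kappa\big(5\ell^{-1/2}+2\ell^{-1}\big).$$
This proves the claim.

By compactness, $\{x^k\}$ has a cluster point $z$ with $T^2z=z$. Put $f_k=\|x^k-z\|$ and $f_k'=\|x^k-Tz\|$. Then $\|Ty^k-z\|\le\|y^k-Tz\|\le\varepsilon_kf_k'+\alpha_kf_k$, and the same holds with $z$ and $Tz$ interchanged. Hence
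$$f_{k+1}\le(1-\lambda_k)f_k+\lambda_kf_k',\qquad f_{k+1}'\le\lambda_kf_k+(1-\lambda_k)f_k'.$$
By (18), $\prod_{j=n}^k(1-2\lambda_j)\to0$ as $k\to\infty$, for each $n$. Iterating the two inequalities, we see that both $\limsup f_k$ and $\limsup f_k'$ are at most $(f_n+f_n')/2$.

Let $n$ run along a subsequence with $x^n\to z$. We obtain
$$\|z-Tz\|\le\limsup f_k'\le\tfrac12\|z-Tz\|.$$
Thus $Tz=z$, and then $\limsup f_k=0$. □

**Remarks**

1. For nondecreasing $\{\alpha_k\}$, condition (α\*) is equivalent to $k(1-\alpha_k)\to\infty$. Under (β), condition (18) is equivalent to $\sum(1-\alpha_k)=\infty$.

2. The implication (i)⇒(ii) of Theorem 2.3 uses only $t_k=O(1/k)$. It therefore covers the steps $t_k=1/(k+1)$ used in the experiments of [5]. Its proof shows that $r_n/\kappa\to0$ uniformly over all data satisfying (A).

3. For $\alpha_k\equiv0$, estimate (8) gives (4) up to the constant. For constant $\alpha<1$, applying (4) to $T((1-\alpha)I+\alpha T)$ gives a residual bound with the factor $(1-\alpha)^{-1}$. Theorem 2.4 shows that the correct factor under (β) is $(1-\alpha)^{-1/2}$.

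4. The space in Theorem 2.2 is not smooth. We have not determined the exact condition for the classes of uniformly smooth or uniformly convex spaces. For method (2) under (β), it lies between $\sum(1-\alpha_k)=\infty$ and (α\*).

## 3. Illustrative examples

Take $\beta_k=2/3$ in method (2). Table 1 lists consequences of Theorems 2.4–2.6.

Table 1: Behaviour of (2) with $\beta_k=2/3$.

| $1-\alpha_k$ | Converges for all compact $T$ | $r_n$ in Hilbert spaces | Order of the worst $r_n/\kappa$ in normed spaces |
|---|---|---|---|
| $k^{-\theta}/2$, $0<\theta<1$ | yes | $O(n^{-1/2})$ | $n^{-(1-\theta)/2}$ |
| $(1+\log k)/(2k)$ | yes | $O(n^{-1/12})$ | $(\log n)^{-1/2}$ |
| $1/(2k)$ | yes | tends to $0$ | $1$ |
| $k^{-\theta}/2$, $\theta>1$ | no | need not tend to $0$ | $1$ |

The inner parameters need not be monotone. Let $\alpha_k=0$ when $k$ is a perfect square, and $\alpha_k=1$ otherwise. Then (α\*) holds, and (7), with $m=1$ and $L$ a large multiple of $\sqrt n$, gives $r_n=O(n^{-1/4})$ under (A). If the squares are replaced by the powers of two, then (α\*) fails, although $\sum(1-\alpha_k)=\infty$. The method remains asymptotically regular in Hilbert spaces, but not in $\ell_\infty$.

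Lastly, the steps $t_k=1/((k+1)\log(k+2))$ satisfy both (t) and (t′). With these steps, (β) and $\alpha_k=1-k^{-\theta}$, $\theta>0$, method (3) is asymptotically regular for all data satisfying (A) exactly when $\theta<1$.

## References

[1] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 51–81.

[2] M. Bravo, T. Champion, R. Cominetti, Universal bounds for fixed point iterations via optimal transport metrics, Appl. Set-Valued Anal. Optim. **4** (2022), 293–310.

[3] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. **227** (2018), 163–188.

[4] M. Bravo, R. Cominetti, M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, Math. Program. **175** (2019), 241–262.

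[5] Ng. Buong, Ng.Q. Anh, K.T. Binh, Steepest-descent Ishikawa iterative methods for a class of variational inequalities in Banach spaces, Filomat **34** (2020), 1557–1569.

[6] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. **199** (2014), 757–772.

[7] L. Deng, Convergence of the Ishikawa iteration process for nonexpansive mappings, J. Math. Anal. Appl. **199** (1996), 769–775.

[8] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proc. Mach. Learn. Res. **151** (2022), 366–402. (An earlier proof of residual monotonicity for a two-step method by combining two-point inequalities, the approach used in Theorem 2.5(ii).)

[9] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. **44** (1974), 147–150.

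[10] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[11] M.A. Krasnosel'skii, Two remarks on the method of successive approximations, Uspekhi Mat. Nauk **10** (1955), 123–127.

[12] L. Leuştean, An application of proof mining to nonlinear iterations, Ann. Pure Appl. Logic **165** (2014), 1484–1500.

[13] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[15] W. Takahashi, G.-E. Kim, Approximating fixed points of nonexpansive mappings in Banach spaces, Math. Japon. **48** (1998), 1–9.

[16] K.K. Tan, H.K. Xu, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, J. Math. Anal. Appl. **178** (1993), 301–308.
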